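# On the Price of Small Step-Sizes in Frank-Wolfe Policy Gradient for Finite MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhandari and Russo showed that the Frank-Wolfe policy gradient method with step-size $\alpha$ converges at rate $1-\alpha(1-\gamma)$ on finite MDPs. It therefore reaches relative accuracy $\epsilon$ in about $\alpha^{-1}H\log(1/\epsilon)$ iterations, where $H=1/(1-\gamma)$. Known examples force the factors $H$ and $1/\alpha$ separately. We show that their product is necessary: on a single MDP with $O(\log H\log(1/\epsilon))$ states and a bounded number of actions, every step-size sequence must sum to $\Omega(H\log(1/\epsilon))$. For optimal stopping, we show that the factor $1/\alpha$ can be replaced by $1+\zeta(2)/(\alpha\log H)$ as $H\to\infty$, and that the constant $\zeta(2)$ is sharp.

## 1 Introduction

With exact gradients and a tabular policy class, policy gradient methods behave much like policy iteration. Bhandari and Russo (2021) used this observation to prove linear convergence for several of them. Their simplest bound concerns the Frank-Wolfe method, an exact version of conservative policy iteration (Kakade and Langford, 2002), which moves a fraction $\alpha$ of the way toward the greedy policy. Their Theorem 1(b) shows that the error contracts by $1-\alpha(1-\gamma)$ per iteration. Later work obtained linear rates for general policy mirror descent (Xiao, 2022; Johnson et al., 2023).

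It is not clear that a small step-size should cost this much. The proof credits the greedy action for a single period, whereas the new policy can play it in each of roughly $H$ periods. The lower bounds we know of leave the question open. Johnson et al. (2023, Theorem 4.2) give a chain on which the relative error is at least $\gamma^t/2$, a bound that does not depend on the step-size. On a problem with one state, the relative error is $(1-\alpha)^t$. Together these account for order $(H+1/\alpha)\log(1/\epsilon)$ iterations. At $\alpha=1-\gamma$, this leaves a gap between $H$ and $H^2$.

In this work, we close the gap. For general MDPs, the bound of Bhandari and Russo is tight up to a constant factor, jointly in $\alpha$, $H$ and $\epsilon$, and no step-size rule avoids it. For optimal stopping problems, which include all chains where a state either quits or moves on, the bound is loose. There, any step-size much larger than $1/\log H$ has asymptotically the same worst case as policy iteration.

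**Scope and purpose of this work:** Our results concern exact gradients, long horizons and worst-case initial policies. The absolute constants in the general lower bound, including the number of actions, are very large. The construction is meant to settle which guarantees are possible, and we do not suggest that typical problems resemble it.

**On related work:** Exponential lower bounds for policy iteration go back to Friedmann (2009) for games, and to Fearnley (2010) and Hollanders et al. (2012) for MDPs. Zhong and Ye (2026) extend them to deterministic MDPs. We borrow two ideas from Friedmann and Fearnley: a nearly closed loop hides a large gain behind a small advantage, and a *deceleration lane* keeps the algorithm from choosing that loop. Those analyses treat full steps and measure complexity by the number of states. Here the construction must tolerate arbitrary mixtures of past policies and run for a time proportional to the horizon. Barua and Khodadadian (2026) prove a lower bound for natural policy gradient with a constant step-size, which is a different update.

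## 2 Problem Formulation

Consider a finite MDP with costs $g$, transition kernel $P$ and discount factor $\gamma=1-1/H$. We write $J_\pi$ and $Q_\pi$ for the cost-to-go functions of a stochastic policy $\pi$, $J^*$ for the optimal cost-to-go, and $T_\pi$, $T$ for the Bellman operators. Throughout, $\|\cdot\|$ is the maximum norm. We allow negative costs and unequal numbers of actions per state. Both can be removed by shifting costs and duplicating actions.

**Frank-Wolfe.** Given step-sizes $\alpha_t\in[0,1]$, the iterates are
$$\pi^{t+1}=(1-\alpha_t)\pi^t+\alpha_t\pi^t_+ ,$$
where $\pi^t_+$ *selects* at each state an action minimizing $Q_{\pi^t}(s,\cdot)$. Ties go to the action listed first. We write $J_t=J_{\pi^t}$ and $\tau_t=\alpha_0+\dots+\alpha_{t-1}$.

**Worst-case complexity.** For a constant step-size $\alpha$, let $\mathsf T(\alpha,H,\epsilon)$ be the least $t$ such that $\|J_t-J^*\|\le\epsilon\|J_0-J^*\|$ for all MDPs and initial policies.

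An *optimal stopping problem* has a cost-free absorbing state and two actions at every other state. The action *stop* leads to the absorbing state, and *continue* has arbitrary transitions. We define $\mathsf T_{\rm stop}(\alpha,H,\epsilon)$ in the same way over this class.

## 3 Linear convergence of Frank-Wolfe

We recall the argument of Bhandari and Russo (2021), since we use its main inequality repeatedly. We have $T_{\pi^{t+1}}J_t=(1-\alpha_t)J_t+\alpha_tTJ_t\preceq J_t$. Monotonicity of $T_{\pi^{t+1}}$ then gives
$$J_{t+1}\preceq(1-\alpha_t)J_t+\alpha_tTJ_t\preceq J_t. \tag{1}$$
As $T$ is a $\gamma$-contraction,
$$\|J_t-J^*\|\le\prod_{i<t}\big(1-\alpha_i(1-\gamma)\big)\|J_0-J^*\|\le e^{-\tau_t/H}\|J_0-J^*\|. \tag{2}$$

We also need to know how quickly the policy forgets its past. For $t_0\le t$,
$$\pi^t=\lambda\pi^{t_0}+(1-\lambda)\bar\pi,\qquad 1-(\tau_t-\tau_{t_0})\le\lambda\le e^{-(\tau_t-\tau_{t_0})}, \tag{3}$$
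where $\lambda=\prod_{t_0\le i<t}(1-\alpha_i)$ and $\bar\pi$ is a mixture of the actions selected during $[t_0,t)$. Finally, we use the standard fact that $T_\pi J\succeq J$ implies $J_\pi\succeq J$.

## 4 Main result: the price of small step-sizes

Our first result is a converse to (2). Our second shows how far (2) can be improved for optimal stopping. It involves the constant
$$\zeta(2)=\int_0^\infty-\log(1-e^{-x})\,dx\approx1.645.$$

**Theorem 1.**

**(a) General MDPs.** *There are absolute constants $c,C,k,H_0>0$ such that the following holds for all $H\ge H_0$ and $\epsilon\in(0,1/600]$. There is an MDP with at most $C\log H\log(1/\epsilon)$ states and $k$ actions, and a deterministic policy $\pi^0$, such that for every step-size sequence,*
$$\|J_t-J^*\|\le\epsilon\|J_0-J^*\|\quad\Longrightarrow\quad\tau_t\ge cH\log(1/\epsilon).$$
*In particular, $\mathsf T(\alpha,H,\epsilon)=\Theta\big(\alpha^{-1}H\log(1/\epsilon)\big)$ uniformly over $\alpha\in(0,1]$.*

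**(b) Optimal stopping.** *Let $\kappa=\zeta(2)/(\alpha\log H)$. As $H\to\infty$, uniformly over $\alpha\in(0,1]$ and $\epsilon\in(0,1/2]$,*
$$(1-o(1))\max\{1,\kappa\}\;\le\;\frac{\mathsf T_{\rm stop}(\alpha,H,\epsilon)}{H\log(1/\epsilon)}\;\le\;(1+o(1))(1+\kappa).$$

**Remark 1 (Ties).** Part (a) uses the tie-breaking rule only to keep a state unchanged while all its actions are tied. A rule that retains the current action when it is greedy works equally well. For $\epsilon=1/600$, the proof allows arbitrary tie-breaking.

**Discussion of results:**

1. *Adaptive step-sizes.* The MDP in part (a) is fixed before the step-sizes are chosen. The bound therefore covers exact line search under any initial distribution, as well as schedules optimized with full knowledge of the MDP.

2. *When small steps are free.* The bounds in part (b) are within a factor $2+o(1)$ of each other, and they match when $\alpha\log H$ tends to $0$ or $\infty$. For $\alpha=1-\gamma$, the complexity is of order $H^2\log(1/\epsilon)$ in general. For optimal stopping it is asymptotic to $\zeta(2)H^2\log(1/\epsilon)/\log H$.

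3. *The number of states.* Policy iteration ends within $k^n$ steps on $n$ states, so any example for part (a) has $n=\Omega(\log H)$. It also ends within $O(nkH\log H)$ steps (Scherrer, 2016, Theorem 3), so $n$ must grow with $\log(1/\epsilon)$.

### 4.1 Proof of Theorem 1

### Part (a): General MDPs

We build a counter whose value climbs to order $H$ at bounded speed, and then run copies of it one after another.

**Step 1: Affine systems.** It is convenient to maximize, and to describe an action at state $s$ by a function
$$q(V)=r+\sum_{s'}p(s')V(s'),\qquad p\ge0.$$
Given a positive function $h$ on the states, call $\theta=h(s)-\sum_{s'}p(s')h(s')$ the *slack* of this action.

Suppose that $\theta\ge h(s)/H$ for all actions. Give the action the cost $-r/h(s)$ and transition probabilities $p(s')h(s')/(\gamma h(s))$, and send the remaining probability to a cost-free absorbing state. In this MDP,
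$$J_\pi=-V_\pi/h,\qquad Q_\pi(s,a)=-q_{s,a}(V_\pi)/h(s),$$
where $V_\pi$ solves $V(s)=\sum_a\pi(s,a)q_{s,a}(V)$. We may therefore run Frank-Wolfe on the affine system directly, with the inequalities in (1) reversed. The *advantage* of an action is $q_{s,a}(V_\pi)-V_\pi(s)$.

**Step 2: The counter.** Let $A$ be a sufficiently large absolute integer constant, and put
$$R=20A+1,\qquad\delta=A^{-5}.$$
Let $N=2^d$ be the largest power of two that is at most $\delta H/34$. Choose $H_0$ so that $N\ge150$. Define the *cursor* of level $j$ by
$$x_j(w)=w/2^j+a_j,\qquad a_0=5,\quad a_j=A\ \ (j\ge1).$$

We now list the states and their actions. In these formulas, the name of a state stands for its value.

- **The counter $z$** has the action $u_{0,e}$ for each $e\in\mathbb Z_R$.

- **Lane states $y_{e,i}$**, for $e\in\mathbb Z_R$ and $1\le i\le A$, have the actions *wait*, $z-2+i/A$, and *advance*, $y_{e,i-1}$. Here $y_{e,0}$ means $u_{0,e}$. We write
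$$G_{e,i}=y_{e,i-1}-(z-2+i/A).$$

- **Latches $u_{j,m}$**, for $0\le j\le d$, carry integer *labels* $m$. Labels congruent modulo $R$ name the same state. For $A-R<m\le A$, the top latch $u_{d,m}$ has the single constant action $mN$. For $j<d$, the actions are
$$\begin{aligned}
\textit{follow:}\quad&F_j=\Big(1-\frac{2^j}{4N}\Big)z-12A\,2^j,\\
\textit{hold }I\textit{:}\quad&F_j+\tfrac12\Big(u_{j,m-6A}-(x_j(z)-6A)2^j\Big)+A^{-3}\sum_{(e,i)\in I}\Big(G_{e,i}-\frac1{2A}\Big),\\
\textit{loop }b\textit{:}\quad&(1-\delta2^{-j})\,u_{j,m}+\delta2^{-j}\big(u_{j+1,m'}+b\,2^j\big).
\end{aligned}$$
Here $I$ is any subset of $\mathbb Z_R\times\{1,\dots,A\}$, $b\in\{0,1\}$, and $2m'+b\equiv m\pmod R$. We call $u_{j+1,m'}+b2^j$ the *target* of the loop. The *proper loop* for label $m$ is the one with $b\equiv m\pmod 2$, which leads to $u_{j+1,\lfloor m/2\rfloor}$.

- **Outputs $o^-$ and $o^+$** both have the constant action $N$, and $o^+$ also has the action $z$.

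The initial policy plays $u_{0,0}$ at $z$, waits in every lane, and plays the constant at $o^+$. For $j<d$, it plays the proper loop at labels $m\in[a_j-7A,a_j]$ and hold $\emptyset$ at all other latches. These actions are listed first.

By downward induction on $j$, the looping latches start with value $m2^j$. Write $V_t=V_{\pi^t}$ and $W_t=V_t(z)$, so that $W_0=0$.

Informally, the counter can grow only as further latches switch to their proper loops. A loop has a tiny advantage, while the hold actions imitate the lanes and keep offering a larger one. Once the cursor passes $m$, follow dominates every hold action, this distraction ends, and the latch closes its loop. The latch is later overtaken and reused for label $m+R$.

All coefficients $p$ above are nonnegative. Take
$$h(z)=16N,\quad h(y_{e,i})=16N+i/A,\quad h(u_{j,m})=16N-2^j,\quad h(o^\pm)=16N+1.$$
The coefficients of follow and hold sum to $1-2^j/(4N)$. Direct substitution gives these bounds.

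| Action | Slack at least | Absolute constant term at most |
|---|---|---|
| loop | $\delta$ | $\delta$ |
| follow, hold | $2^{j+1}$ | $16A2^j$ |
| wait, advance | $1/A$ | $2$ |
| constants | $15N$ | $20AN$ |
| all others | $1$ | $0$ |

Since $h\le17N$, every action satisfies
$$\theta\ge2h(s)/H,\qquad|r|\le8A\theta. \tag{4}$$
Following the proper loops through the labels $AN/2^j$ shows that the optimal values satisfy $V^*(o^+)\ge V^*(z)\ge AN$.

**Step 3: The counter is slow.** The next two lemmas are proved in Appendix A. The first bounds all values, provided that latches just ahead of their cursors rarely loop.

**Lemma 1 (Ceiling).** *Let $w\ge0$. Suppose that $\pi$ loops with probability at most $1/2$ at every $u_{j,m}$ with $j<d$ and $x_j(w)+1<m\le x_j(w)+3A$. Then $V_\pi\le w+6$ at $z$ and on the lanes, and*
$$V_\pi(u_{j,m})\le\max\{\bar m2^j,\;w-8A2^j\},$$
*where $\bar m$ is the largest integer at most $x_j(w)+1$ that is congruent to $m$ modulo $R$.*

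*Moreover, the target of loop $b$ at $u_{j,m}$ is at most $\max\{l2^j,\,w-14A2^j\}$ for some integer $l\le x_j(w)+3A$ with $l\equiv m\pmod R$ and $l\equiv b\pmod 2$.*

**Lemma 2 (Slow counting).** *For any step-sizes and any tie-breaking, $W_t>N$ implies $\tau_t\ge N/25$.*

Thus $V_t(o^+)-V_t(o^-)$ is nondecreasing in $t$ and equals zero while $\tau_t<N/25$.

**Step 4: Completing the proof.** Rescale the counter by $\hat V=\frac12+V/(16Ah)$. An action becomes $\hat r+\sum\hat p(s')\hat V(s')$, where
$$\hat p(s')=\frac{p(s')h(s')}{h(s)},\qquad D=1-\sum_{s'}\hat p(s'),\qquad\hat r=\frac D2+\frac r{16Ah(s)}.$$
By (4), $D\ge2/H$ and $0\le\hat r\le D$. Also,
$$\hat V^*(o^+)-\hat V^*(o^-)\ge\frac{A-1}{272A}\ge\frac1{300}.$$

Take $M=\lfloor\log_{600}(1/\epsilon)\rfloor\ge1$ copies. In copy $l$, replace each constant term $\hat r$ by
$$\hat r\,o^+_{l-1}+(D-\hat r)\,o^-_{l-1},$$
where $o^\pm_{l-1}$ are the outputs of the previous copy, and $o_0^+=1$, $o_0^-=0$. All values lie in $[0,1]$. With $h=2^l$ on copy $l$, each slack is at least $2^lD/2\ge2^l/H$. Step 1 therefore gives an MDP with horizon $H$, with $O(M\log H)$ states and at most $2^{RA}+3$ actions.

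Let $\Gamma_l=V(o_l^+)-V(o_l^-)$. Under any policy, the values and action values in copy $l$ are those of an isolated counter, multiplied by $\Gamma_{l-1}$ and shifted by $V(o^-_{l-1})$. While $\Gamma_{l-1}=0$, all actions at each state of copy $l$ are tied, so it keeps its initial policy. While $\Gamma_{l-1}>0$, it runs exactly as an isolated counter.

By induction on $l$ and Lemma 2, $\Gamma_l$ is nondecreasing along the run and equals zero while $\tau_t<lN/25$.

The policy that is optimal in each isolated copy is greedy everywhere, so it is optimal. It has $\Gamma_M\ge300^{-M}$. If $\tau_t<MN/25$, then
$$V_t(o_M^+)=V_t(o_M^-)\le V^*(o_M^-)\le V^*(o_M^+)-300^{-M}.$$
Dividing by $h=2^M$ gives $\|J_t-J^*\|\ge600^{-M}\ge\epsilon$, whereas $\|J_0-J^*\|\le1/2$. Since $MN=\Omega(H\log(1/\epsilon))$, this proves the lower bound. The matching upper bound on $\mathsf T$ is (2).

### Part (b): Optimal stopping

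Put $\beta=1-\alpha$ and $E_t=J_t-J^*$, and normalize $\|E_0\|=1$. Fix $\eta\in(0,1)$, which we send to zero after $H\to\infty$. We show that an error can persist only if certain random intervals cover most of the run. This is a discrete relative of the covering problem of Dvoretzky (1956).

**Step 1: Reduction to covering.** Let
$$C_t(s)=\gamma\sum_{s'}P(s'|s,\text{continue})E_t(s'),$$
which is nonincreasing in $t$. If stopping is optimal at $s$, then $TJ_t(s)=J^*(s)$, and (1) gives $E_t(s)\le\beta^t$.

Otherwise, the $Q$-values of stop and continue exceed $J^*(s)$ by a constant $\Delta>0$ and by $C_t(s)$, respectively. Let $\sigma$ be the first iteration with $C_\sigma(s)<\Delta$. There are three cases.

- If $t<\sigma$, then (1) gives $E_t(s)\le\beta^t+\Delta\le\beta^t+C_t(s)$.
- If $\sigma=0$, then (3) and $Q_{\pi^t}\le Q_{\pi^0}$ give $E_t(s)\le\beta^t+C_t(s)$.
- If $t\ge\sigma\ge1$, stop has probability at most $\beta^{t-\sigma}$, and $C_t(s)<\Delta\le C_{\sigma-1}(s)$. Hence $E_t(s)\le\beta^{t-\sigma}C_{\sigma-1}(s)+(1-\beta^{t-\sigma})C_t(s)$.

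Attach to each state with $\sigma\ge1$ the random interval $[\sigma,\sigma+\xi]$, where $\mathbb P(\xi\ge i)=\beta^i$ for integers $i\ge0$. Attach the empty interval to all other states. Let $t'=\sigma-1$ if $t$ lies in the interval, and $t'=t$ otherwise. In every case,
$$E_t(s)\le\beta^t+\mathbb E\,C_{t'}(s).$$

Apply this inequality $m$ times along a trajectory that always continues, with independent copies of $\xi$. Stop early if the iteration index falls to $t_-$ or below. That can happen only if the intervals cover all integers in $(t_-,t]$. Conditioning on the trajectory gives
$$\|E_t\|\le\gamma^m+m\beta^{t_-}+\sup_{\sigma_1,\dots,\sigma_m}\mathbb P\Big((t_-,t]\cap\mathbb Z\subseteq\bigcup_{i\le m}[\sigma_i,\sigma_i+\xi_i]\Big). \tag{5}$$

**Step 2: The upper bound.** First let $\epsilon\in[1/4,1/2]$, and set
$$m=\lceil(1+\eta)H\log(1/\epsilon)\rceil,\quad L=(1+\kappa)m,\quad t_-=\lceil\eta L\rceil,\quad t=t_-+\lceil(1+2\eta)L\rceil.$$
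Then $\gamma^m\le2^{-\eta}\epsilon$. Since $\alpha L\ge m/\log H$, we also have $m\beta^{t_-}=o(1)$.

For the last term in (5), define $\psi(x)=-\sum_{i:\sigma_i<x}\log(1-\beta^{x-\sigma_i})$. Comparison with the integral gives
$$\sum_x\psi(x)\le m\zeta(2)/\alpha=\kappa m\log H.$$
Call an integer $x\in(t_-,t]$ *exposed* if it is none of the $\sigma_i$ and $\psi(x)\le(\log H)/(1+\eta)$. At most $m+(1+\eta)\kappa m\le(1+\eta)L$ integers fail this test, so at least $\eta L$ are exposed. Choose at least $\eta L/K$ of them that are at least $K=\lceil\alpha^{-1}\log(2m)\rceil$ apart.

For a chosen $x$, condition on the intervals restricted to $(-\infty,x-K]$. By memorylessness, the probability that any interval already started reaches $x$ is at most $m\beta^K\le1/2$. Independently, all remaining intervals miss $x$ with probability at least $e^{-\psi(x)}$. The covering probability is therefore at most
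$$\exp\Big(-\frac{\eta L}{2K}H^{-1/(1+\eta)}\Big)\le\exp\Big(-\frac{\eta\,m\,H^{-1/(1+\eta)}}{4\log H\,\log(2m)}\Big)=o(1).$$

Thus $\|E_t\|\le\epsilon$ for large $H$, uniformly in $\alpha$, with $t\le(1+3\eta)L+2$. Any smaller $\epsilon$ is an integer power of a number in $[1/4,1/2]$. The bound holds from every initial policy, so it can be applied repeatedly.

**Step 3: The lower bound.** Take states $0,\dots,n$. At state $i$, stopping costs $g_i$. Continuing is free and leads to $i-1$, or to the absorbing state if $i=0$. Thus $J^*=0$. The initial policy stops everywhere, and stop is listed first.

Given integers $\sigma_0=0$ and $1=\sigma_1\le\dots\le\sigma_n$, define recursively
$$g_0=1,\qquad g_i=\gamma J_{\sigma_i-1}(i-1).$$
This is well defined because the run at state $i-1$ does not depend on higher states. State $i$ selects stop before iteration $\sigma_i$, so $J_t(i)=g_i$ for $t\le\sigma_i$. Since $g_i\le\gamma g_{i-1}$, for $t\ge\sigma_i$ we have
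$$g_i-J_t(i)\le(1-\beta^{t-\sigma_i})\big(g_{i-1}-J_t(i-1)\big). \tag{6}$$
The choice $\sigma_i=i$ gives $J_n(n)=\gamma^n$, which proves the bound when $\kappa\le1$.

If $\kappa>1$, then $\alpha=o(1)$. Put $v=(1-\eta)\kappa$, $m=\lceil\log^2H\rceil$, and $\sigma_i=\max\{1,\lceil(i-m)v\rceil\}$ for $i\ge1$. If $i=0$ or $\sigma_{i+1}=\sigma_i$, then $g_{i+1}=\gamma g_i$.

Otherwise $i\ge m$, and $\sigma_{i+1}-1-\sigma_l\le(i+1-l)v$ for $1\le l\le i$. Applying (6) $m$ times at $t=\sigma_{i+1}-1$ yields
$$g_{i+1}\ge\gamma\Big(g_i-g_{i-m}\prod_{l=1}^m(1-e^{-lu})\Big),\qquad u=-v\log\beta=(1-\eta+o(1))\frac{\zeta(2)}{\log H}.$$
As $u\to0$ and $mu\to\infty$, the product is $\exp(-(\zeta(2)-o(1))/u)$. This is at most $H^{-1-\eta}$ for large $H$.

Induction now gives $g_{i+1}\ge\gamma(1-2H^{-1-\eta})g_i$ for all $i$, because the earlier instances of this inequality imply $g_{i-m}\le2g_i$. For $n=\lfloor(1-\eta)H\log(1/\epsilon)\rfloor$, we obtain $J_{\sigma_n}(n)=g_n>\epsilon$. Hence $\mathsf T_{\rm stop}>\sigma_n\ge(1-\eta)\kappa(n-m)$, as required. ∎

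## 5 Conclusion and Future Work

The rate $1-\alpha(1-\gamma)$ describes the worst case of Frank-Wolfe up to a constant in the exponent, even on MDPs far smaller than their horizon. For optimal stopping, it overstates the cost of small steps by a factor of order $\min\{1/\alpha,\log H\}$. We leave open whether the leading constant in (2) is sharp as $H\to\infty$, and whether part (a) holds with two actions or with deterministic transitions.

## Appendix A: Proof of supporting lemmas

We work in the affine system of Step 2 of part (a). The rescaling that turns it into an MDP is the classical Hoffman–Veinott transformation (Veinott, 1969). Every requirement that $A$ be large is independent of $H$, $\epsilon$ and the step-sizes.

### Proof of Lemma 1

No other state depends on the outputs, so we ignore them. Let $U$ be the vector of claimed upper bounds on the values, and write $x_j=x_j(w)$. Note that $U(u_{j,m})\le(x_j+1)2^j$.

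It suffices to show that $\sum_a\pi(s,a)q_{s,a}(U)\le U(s)$ at every state. This holds action by action at $z$, on the lanes and at level $d$.

Let $u=u_{j,m}$ with $j<d$. At $U$ we have $G_{e,i}\le2$. So follow and every hold action have value at most
$$w+6-12A2^j+\tfrac12(6A+1)2^j+1\le w-8A2^j-1\le U(u)-1.$$

At $U$, the target of loop $b$ equals $\max\{l2^j,\,w-(16A-b)2^j\}$, where
$$l=2\bar m'+b\le2x_{j+1}+3\le x_j+3A.$$
This proves the last assertion of the lemma once $V_\pi\preceq U$ is known.

If $l\le x_j+1$ for both loops, then both targets are at most $U(u)$ and we are done. Otherwise the hypothesis applies to $u$, so the loops have total probability at most $1/2$. Each loop has value at most $U(u)+12A\delta\le U(u)+1$, and the average is again at most $U(u)$. ∎

### Proof of Lemma 2

Let $t^*$ be the first iteration with $W_{t^*}>N$. Put $\nu=e^{-A/30}$ and $\Lambda=13\log A$.

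We prove seven claims by strong induction on $t<t^*$, and Claim 1 also for $t=t^*$. Each uses only claims at earlier iterations and lower-numbered claims at $t$. Unless another iteration is specified, $x_j=x_j(W_t)$, $G_{e,i}$ is evaluated at $V_t$, and $f_{e,i}$ is the probability that $\pi^t$ advances at $y_{e,i}$.

Before $t^*$, follow has value at least $W_t-13A2^j$. The value of a loop is a strict convex combination of its target and the current value of the latch. Hence
$$\text{a loop with target at most }W_t-14A2^j\text{ is not greedy.} \tag{7}$$
This covers any loop for which Lemma 1, with $w=W_t$, gives $l\le x_j-15A$.

**Claim 1 (Speed limit).** *If $t_0<t$ and $\tau_t-\tau_{t_0+1}\le1/4$, then $W_t\le W_{t_0}+6$.*

Consider the latches in the hypothesis of Lemma 1 for $w=W_{t_0}$. By Claims 2 and 7 at $t_0$, they loop with probability at most $\nu$ under $\pi^{t_0+1}$. By (3), they loop with probability at most $\nu+1/4\le1/2$ under $\pi^t$. Lemma 1 gives the claim.

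We record three consequences. Group the increments $W_{t'+1}-W_{t'}$ by the value of $\lfloor4(\tau_t-\tau_{t'+1})\rfloor$. Each group sums to at most 6. So for all $t_0<t$,
$$W_t-W_{t_0}\le6+24(\tau_t-\tau_{t_0+1}), \tag{8}$$
and
$$\sum_{t'<t}(W_{t'+1}-W_{t'})\,e^{-(\tau_t-\tau_{t'+1})}\le\frac6{1-e^{-1/4}}<30. \tag{9}$$
Suppose that $t_0\ge1$ is the first iteration with $W_{t_0}\ge w$, and that $W_{t_1}\ge w+\Delta$ with $t_1\le t$ and $\Delta\ge150$. Then (8), applied between $t_0-1$ and $t_1$, gives
$$\tau_{t_1}-\tau_{t_0}\ge\Delta/25. \tag{10}$$

**Claim 2 (Latches imitate the lanes).** *Let $j<d$ and $x_j+1<m\le x_j+3A$. At $u_{j,m}$, the policy $\pi^t$ loops with probability at most $\nu$. For each $(e,i)$, it plays a hold action with $(e,i)\notin I$ with probability at least $1-f_{e,i}-\nu$.*

Let $t_0$ be the first iteration with $m\le x_j(W_{t_0})+5A$. By Claim 7, only hold actions are selected during $[t_0,t)$. Whenever $y_{e,i}$ selects wait in this period, $G_{e,i}\le0$, so the selected set $I$ omits $(e,i)$.

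If $t_0=0$, the latch starts at hold $\emptyset$ and the claim follows. Otherwise, (10) with $\Delta=2A$ shows that the weight $\lambda$ in (3) is at most $\nu$, and the claim again follows.

In particular, Lemma 1 applies to $\pi^t$ with $w=W_t$, and $G_{e,i}\le8$ for all $(e,i)$.

**Claim 3 (Floor).** *For $j<d$ and all $m$, $V_t(u_{j,m})\ge W_t-25A2^j$.*

Initially, a looping latch has value at least $-7A2^j$. Every other latch has value at least $-12A2^j$ plus half the value of another latch on its level. Hence all initial values on level $j$ are at least $-24A2^j$.

Put $\phi_t=W_t-24A2^j-V_t(u_{j,m})$, so that $\phi_0\le0$. Since follow is available, (1) gives
$$\phi_{t'+1}\le(1-\alpha_{t'})\phi_{t'}+W_{t'+1}-W_{t'}.$$
By (9), $\phi_t<30\le A2^j$.

**Claim 4 (Released latches close).** *Let $j<d$ and $\tau_t-\tau_{t_0}\ge\Lambda2^j$. Suppose that $x_j(W_{t'})-A\le m\le x_j(W_{t'})-1$ for all $t'\in[t_0,t)$. Then $V_t(u_{j,m})\ge m2^j-2^{-j}$.*

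At each iteration in $[t_0,t)$, Lemma 1 bounds $u_{j,m-6A}$ by $(x_j-6A-1)2^j$. The middle term of a hold action is thus at most $-1/2$, and its last term is at most $8R/A^2<1/2$. So follow beats every hold action.

For the loop that is not proper, the integer $l$ of Lemma 1 differs from $m$ in parity and is less than $m+R$. Hence $l\le m-R$, and (7) excludes this loop. Only follow and the proper loop are therefore selected.

At $t_0$, the label $\lfloor m/2\rfloor$ lies in $[x_{j+1}-2A,\,x_{j+1}-A/2]$. By Claim 5 at $t_0$, the proper target is at least $m2^j-2^{-j-1}$ from then on.

Suppose that the conclusion fails. Then throughout $[t_0,t]$, the proper loop has advantage at least $\chi=\delta2^{-2j-1}$. By Claim 3, the value of the latch grows by at most $26A2^j$ over this period.

Let $t_0\le t_1\le t_2\le t$, and suppose that every action selected during $[t_1,t_2)$ has advantage at least $\chi$ at $t_2$. Advantages average to zero under $\pi^{t_2}$, and action values never decrease. So (3) gives $0\ge-26A2^j\lambda+(1-\lambda)\chi$, and therefore
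$$\tau_{t_2}-\tau_{t_1}\le B:=\log(54A^68^j).$$

If follow is selected at $t_2$, its advantage is also at least $\chi$, and so $\tau_{t_2}-\tau_{t_0}\le B$. After the last such iteration, only the proper loop is selected, and the same bound applies up to $t$. Thus $\tau_t-\tau_{t_0}\le2B+1<\Lambda2^j$, a contradiction.

**Claim 5 (Latches behind the cursor).** *If $j\le d$ and $x_j-7A\le m\le x_j-A/2$, then $V_t(u_{j,m})\ge m2^j-2^{-j}$.*

For $j=d$, this holds because $A\le x_d\le A+1$. For $j<d$ and $m\le a_j$, it already holds initially.

Otherwise, let $t_0\ge1$ and $t_1\le t$ be the first iterations at which the cursor reaches $m+1$ and $m+A/2$. By (10),
$$\tau_{t_1}-\tau_{t_0}\ge(A/2-1)2^j/25\ge\Lambda2^j.$$
Apply Claim 4 at $t_1$, and use the monotonicity of values.

**Claim 6 (Some lane is unfinished).** *There is an $e$ with $\sum_{i=1}^A(1-f_{e,i})G_{e,i}\ge1$.*

We first show that the counter does not stall. For $t_0\le t_1\le t$,
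$$\tau_{t_1}-\tau_{t_0}\ge\Lambda+2\quad\Longrightarrow\quad W_{t_1}\ge W_{t_0}+1. \tag{11}$$
Suppose not, and let $t'$ be the first iteration with $\tau_{t'}-\tau_{t_0}\ge\Lambda$. Claim 4 with $m=\lfloor W_{t_0}\rfloor+4$ gives $V_{t'}(u_{0,m})\ge W_{t_0}+2$. Since $\tau_{t_1}-\tau_{t'}\ge1$, (1) yields $W_{t_1}\ge W_{t_0}+2-2\exp(-1)$, a contradiction.

Now $W_t$ is an average of the level-zero values, so $V_t(u_{0,e})\ge W_t$ for some $e$. By Lemma 1, this latch has a label $m\in[W_t,W_t+6]$. Let $t_0\le t_1\le t$ be the first iterations at which the counter reaches $m-A$ and $m-6$. Since $W_t-W_{t_1}\le6$, (11) gives
$$\tau_t-\tau_{t_1}\le7(\Lambda+3). \tag{12}$$

At every iteration, the lane satisfies
$$G_{e,i+1}=f_{e,i}G_{e,i}-1/A. \tag{13}$$
During $[t_0,t_1)$, Lemma 1 places $u_{0,e}$ at least $8A$ below the counter. So $G_{e,1}<0$, and by (13) the whole lane selects wait. At $t_1$, every advance probability in this lane is therefore at most $\nu$. This follows from the initial policy if $t_0=0$, and from (10) and (3) otherwise.

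Suppose that $G_{e,A}\ge0$ at $t$. Let $\sigma_i$ be the first iteration from $t_1$ on with $G_{e,i}\ge0$. By (13), $\sigma_1\le\dots\le\sigma_A\le t$. Neither $y_{e,i}$ nor $y_{e,i+1}$ selects advance during $[t_1,\sigma_i)$. At iteration $\sigma_{i+2}$, (13) and (3) thus give
$$1/A\le8f_{e,i}f_{e,i+1}\le8\big(\nu+\tau_{\sigma_{i+2}}-\tau_{\sigma_i}\big)^2.$$
Summing over odd $i$,
$$\tau_t-\tau_{t_1}\ge\Big\lfloor\frac{A-1}2\Big\rfloor\Big(\frac1{\sqrt{8A}}-\nu\Big).$$
The right side has order $\sqrt A$, which contradicts (12) for large $A$.

Hence $G_{e,A}<0$, so $V_t(y_{e,A})\le W_t-1$. The sum in the claim telescopes to $V_t(u_{0,e})-V_t(y_{e,A})\ge1$.

**Claim 7 (Latches ahead of the cursor).** *If $j<d$ and $x_j+1<m\le x_j+5A$, then every greedy action at $u_{j,m}$ is a hold action.*

By Claim 5 for the label $m-6A$, hold $\emptyset$ exceeds follow by at least $\frac12\big((m-x_j)2^j-2^{-j}\big)>0$. It remains to exclude the loops. If $m>x_j+3A$, then Lemma 1 gives $l\le m-R\le x_j-15A$ for both loops, and (7) applies.

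If $m\le x_j+3A$, both targets are at most $W_t+4A2^j$. By Claim 3, each loop has advantage at most $29A\delta=29A^{-4}$.

On the other hand, the greedy advantage equals the average shortfall of the current actions from the best action. The shortfall of hold $I$ is at least $A^{-3}\sum_{(e,i)\notin I}(G_{e,i}-\frac1{2A})_+$. Using Claim 2 and the lane $e$ of Claim 6, the greedy advantage is at least
$$A^{-3}\sum_{i=1}^A(1-f_{e,i}-\nu)\Big(G_{e,i}-\frac1{2A}\Big)_+\ge A^{-3}\Big(1-\frac12-8A\nu\Big)>29A^{-4}.$$
So neither loop is greedy, and the induction is complete.

Finally, (8) at $t^*$ gives $N<W_{t^*}\le6+24\tau_{t^*}$. Since $N\ge150$, we conclude that $\tau_{t^*}\ge N/25$. ∎
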